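\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\emph{(\alph*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\uv}{\underline{v}}
\newcommand{\PCEP}{\mathit{PCEP}}
\newcommand{\CDOM}{\mathit{CDOM}}

\begin{document}

\title{On Conservative Stable Standards of Behavior\\ without Nondiscrimination or Maximality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{AL-note} identify the Perfect Coalitional Equilibrium (PCE) paths of a repeated game with its maximal nondiscriminating Conservative Stable Standard of Behavior (CSSB). This note drops each of the two qualifiers in turn, for compact action sets and continuous payoffs. A CSSB always exists, even when no PCE does. Either the PCE paths form the greatest of all CSSBs, discriminating or not, or every path is the sole prediction of some CSSB. For patient players with at least two actions each, the first case holds if some action profile is best for everyone, and the second holds otherwise. Finally, under full dimensionality and two conditions on minmax punishments, a closed nondiscriminating CSSB either equals the set of PCE paths or contains only paths that are weakly efficient up to $O(1-\delta)$, where $\delta$ is the discount factor. This order is sharp.
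\end{abstract}

\section{Overview}

\citet{G89} showed that the subgame perfect paths of a discounted repeated game form its maximal nondiscriminating \emph{Conservative Stable Standard of Behavior} (CSSB). He also proposed a \emph{coalitional repeated game situation} $(\gamma^{\mathcal C},\Gamma)$, in which groups of players may deviate. \citet{AL-note} connect that situation to the \emph{Perfect Coalitional Equilibrium} (PCE) of \citet{AL-main}. Write $\PCEP$ for the set of PCE paths, and $\sigma^{PC}$ for the standard of behavior that assigns $\PCEP$ to every position.

\begin{theorem}[{\citealp[Theorem 2]{AL-note}}]\label{thm:AL}
If $\PCEP\ne\varnothing$, then $\sigma^{PC}$ is the unique maximal nondiscriminating CSSB for $(\gamma^{\mathcal C},\Gamma)$.
\end{theorem}

The proviso $\PCEP\neq\varnothing$ is left implicit in their statement. It is needed, because a standard that is empty everywhere is never externally stable. It fails, for instance, in matching pennies with pure actions.

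Theorem~\ref{thm:AL} leaves three questions open. Does a CSSB exist when no PCE does? Does $\sigma^{PC}$ also contain the CSSBs that discriminate among histories? And when does stability single out $\sigma^{PC}$ with no appeal to maximality?

Throughout, action sets are compact and metrizable, payoffs are continuous, and $\delta\in(0,1)$. The initial position is $G^0$. A CSSB is the \emph{greatest} in a class if it contains every member of the class at every position. The first result answers the first question and gives a dichotomy for the second.

\begin{theorem}\label{thm:main}
For every stage game and every discount factor, the following hold.
\begin{enumerate}
\item A CSSB for $(\gamma^{\mathcal C},\Gamma)$ exists.
\item A nonempty-valued CSSB exists if and only if $\PCEP\neq\varnothing$, and then $\sigma^{PC}$ is the greatest nonempty-valued CSSB.
\item The situation is of exactly one of two kinds.
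\begin{itemize}
\item \emph{Selective:} every CSSB is nonempty-valued, and $\sigma^{PC}$ is the greatest of all CSSBs.
\item \emph{Permissive:} some CSSB has an empty value, and for every path $x$ there is a CSSB $\sigma$ with $\sigma(G^0)=\{x\}$.
\end{itemize}
\end{enumerate}
\end{theorem}

Nondiscriminating CSSBs are nonempty-valued, so part (b) contains Theorem~\ref{thm:AL}. By part (c), the paths that some CSSB admits at $G^0$ are either exactly the PCE paths or all paths.

The next result reads the kind of the situation off the stage game. A \emph{common optimum} is an action profile that maximizes every player's stage payoff. A \emph{strong Nash equilibrium} \citep{Aumann} is a profile from which no coalition has a deviation that strictly benefits all its members.

\begin{theorem}\label{thm:class}
Fix a stage game.
\begin{enumerate}
\item If it has a common optimum, the situation is selective for every $\delta$. If it has no strong Nash equilibrium, the situation is permissive for every $\delta$.
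\item Suppose every player has at least two actions. For all $\delta$ close enough to $1$, the situation is selective if and only if there is a common optimum. If no action set has an isolated point, this equivalence holds for every $\delta$.
\item Suppose the game is finite and no player is indifferent between two distinct profiles. For all $\delta$ close enough to $0$, the situation is selective if and only if there is a strong Nash equilibrium.
\end{enumerate}
\end{theorem}

For finite games at intermediate discount factors, Propositions~\ref{prop:empty} and~\ref{prop:nonempty} give a sufficient condition for each kind. I do not obtain an exact criterion there.

The last theorem concerns maximality. Let $V$ be the convex hull of the stage payoff vectors, $\uv_i$ player $i$'s minmax payoff in the given action sets, and $U(x)$ the vector of normalized discounted payoffs from a path $x$. The stage game is \emph{regular} if $V$ has nonempty interior and, for each $i$, there is a profile at which the others minmax $i$ and $i$ receives strictly less than $\uv_i$. Regularity is generic among finite games with at least two actions per player. The game has \emph{targeted punishments} if, for each $i$, some $p\in V$ has $p_i\le\uv_i$ and $p_j>\uv_j$ for all $j\ne i$. The prisoner's dilemma has both properties. For a nonempty set of paths $Y$, put
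\[
m_i(Y)=\inf_{y\in Y}U_i(y),\qquad
\Delta(Y)=\max_{v\in V}\,\min_{i}\,\bigl(v_i-m_i(Y)\bigr).
\]
In particular, $\Delta(Y)\ge d$ as soon as one path in $Y$ can be improved by $d$ for every player. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

\begin{theorem}\label{thm:rigid}
For every regular stage game there is a constant $K$ such that the following hold for every $\delta$ and every nondiscriminating CSSB $\sigma$ whose value $Y=\sigma(G^0)$ satisfies $\Delta(Y)\ge K(1-\delta)$.
\begin{enumerate}
\item The payoffs from $Y$ satisfy
\[
\{v\in V:v\ge\uv+K(1-\delta)\}\subseteq U(Y)\subseteq U(\PCEP)\subseteq\{v\in V:v\ge \uv\}.
\]
\item If the game has targeted punishments and $Y$ is closed, then $\sigma=\sigma^{PC}$.
\end{enumerate}
\end{theorem}

Thus, under the conditions of part (b), a standard that admits one sufficiently inefficient path must admit every PCE path. Example~\ref{ex:sharp} shows that the threshold for $\Delta(Y)$ cannot be lowered to $o(1-\delta)$. In some games the threshold is met automatically, and maximality can be dropped altogether.

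\begin{corollary}\label{cor:unique}
Let the stage game be regular with targeted punishments. Suppose there is $v\in V$ such that each player $i$ receives less than $v_i$ in some strong Nash equilibrium, which may depend on $i$. Then for all $\delta$ close enough to $1$, $\sigma^{PC}$ is the only closed-valued nondiscriminating CSSB.
\end{corollary}

Such a $v$ exists whenever there are two strong Nash equilibria between which no player is indifferent: take the midpoint of their payoffs. The game of chicken with payoffs $(3,3)$, $(1,4)$, $(4,1)$, $(0,0)$ satisfies all the hypotheses.

\medskip

The closest earlier work is \citet{AL-note}. Theorem~\ref{thm:main}(b) is a short consequence of their self-generation lemmas, which adapt \citet{Abreu} and \citet{APS}. It is also in the spirit of \citet{G90} and \citet{GMS}, who relate conservative stability to subgame perfection outside repeated games. \citet{Xue} studies a related notion of coalitional stability in repeated games. The proof of Theorem~\ref{thm:rigid} borrows two devices. Paths with nearly constant continuation payoffs come from \citet{Sorin} and \citet{FM91}. Having a minmaxed player take an inferior action, under conditions like those above, comes from \citet{FM90}. Those papers, like the folk theorem of \citet{AL-main}, may choose the punishments and so describe the largest self-generating set. Theorem~\ref{thm:rigid} concerns an arbitrary fixed point of the self-generation operator, whose punishments are given.

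Sections~\ref{sec:situation} and~\ref{sec:pce} contain the definitions. Section~\ref{sec:main} derives the theorems from five intermediate results, which Section~\ref{sec:inter} proves.

\section{Coalitional Repeated Game Situation}\label{sec:situation}

The model is that of \citet{G89} as presented by \citet{AL-note}. The set of players $N$ is finite, and a \emph{coalition} is a nonempty subset of $N$. Player $i$ has a nonempty compact metrizable action set $Z^i$ and a continuous payoff $u_i$ on $Z=\prod_iZ^i$. From a profile $z$, coalition $C$ can move to any profile in
\[
E_C(z)=\{\zeta\in Z:\zeta^j=z^j\text{ for all }j\notin C\}.
\]
Thus $\uv_i=\min_z\max_{\zeta\in E_{\{i\}}(z)}u_i(\zeta)$.

The set of \emph{paths} $X=Z^\infty$ carries the product topology, and
\[
U_i(x)=(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(x_t).
\]
The space $X$ is compact and metrizable, $U$ is continuous, and $U(X)\subseteq V$. A path $x$ is \emph{efficient} if $U(y)\ge U(x)$ implies $U(y)=U(x)$ for all $y\in X$. Write $x_{<t}=(x_1,\dots,x_{t-1})$ and $x_{\ge t}=(x_t,x_{t+1},\dots)$. Commas denote concatenation, and $z^\infty$ is the constant path. The \emph{positions} are the elements of $\Gamma=\bigcup_{t\ge0}Z^t$, and $G^0$ is the empty sequence.

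A \emph{deviation} from $x$ is a triple $(t,C,\zeta)$ with $t\geq 1$ and $\zeta\in E_C(x_t)$. When $x$ is proposed at $G$, this deviation induces the position $(G,x_{<t},\zeta)$, and $\gamma^{\mathcal C}(C|G,x)$ is the set of positions that $C$ can induce in this way. A path $y$ \emph{deters} the deviation if
\[
U_i(\zeta,y)\le U_i(x_{\ge t})\quad\text{for some }i\in C.
\]

A \emph{standard of behavior} (SB) is a map $\sigma:\Gamma\to2^X$. It is \emph{nondiscriminating} if it is constant. A path $x$ is \emph{dominated} at $G$, written $x\in\CDOM(\sigma,G)$, if some deviation from $x$ induces a position $H$ such that $\sigma(H)$ is nonempty and contains no path that deters the deviation. This is the usual conservative dominion, after cancelling the payoffs that accrue before the deviation. The SB is a \emph{CSSB} if
\begin{equation}\label{eq:cssb}
\sigma(G)=X\setminus\CDOM(\sigma,G)\quad\text{for all }G\in\Gamma.
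\end{equation}
The inclusion $\subseteq$ is internal stability, and $\supseteq$ is external stability.

Two features of these definitions are used below. First, $\CDOM(\sigma,G)$ depends only on the map $H\mapsto\sigma(G,H)$. Second, as in \citet{AL-note}, a deviation may have $\zeta=x_t$. Such a \emph{null} deviation keeps the current action and rejects the proposed continuation.

\section{Perfect Coalitional Equilibrium}\label{sec:pce}

Following \citet{AL-main}, let a \emph{record} list, for finitely many past periods, the profile played and the coalitions, if any, that blocked. A \emph{plan} assigns a default profile to each record. After each record it generates a path, obtained by assuming that nobody blocks again. A plan is a PCE if, at every record, every first-period deviation from the generated path is deterred by the path that the plan generates after that block. The set $\PCEP$ consists of the paths that PCEs generate from the empty record.

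For $Y\subseteq X$, let $\Psi(Y)$ be the set of paths $x$ such that each deviation from $x$ is deterred by some member of $Y$. This is the monotone operator of \citet{AL-note}. If $\sigma$ has constant value $Y\neq\varnothing$, the undominated paths at each position are those in $\Psi(Y)$. If $\sigma$ has constant value $\varnothing$, all paths are undominated. Hence
\begin{equation}\label{eq:fix}
\text{the SB with constant value $Y$ is a CSSB}\iff Y=\Psi(Y)\ne\varnothing.
\end{equation}

\section{Proof of Theorems \ref{thm:main}--\ref{thm:rigid}}\label{sec:main}

Write $\eps=1-\delta$, and let $\|\cdot\|$ be the maximum norm. Multiplying all payoffs by a positive constant changes neither the CSSBs nor the PCEs, and only rescales $K$. Except in Example~\ref{ex:sharp}, I therefore assume that $\|v-v'\|\le1$ for all $v,v'\in V$.

\subsection{Intermediate Results}

Five results are needed; their proofs are in Section~\ref{sec:inter}. The first is known: see \citet[Lemmas 3 and 4]{AL-note} and \citet[Theorem 1]{AL-main}.

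\begin{proposition}\label{prop:sg}
If $Y\subseteq\Psi(Y)$, then $Y\subseteq\PCEP$. Moreover, $\Psi(\PCEP)=\PCEP$, and $U(x)\ge\uv$ for all $x\in\PCEP$.
\end{proposition}

The second says that one empty value is enough to support every path.

\begin{proposition}\label{prop:graft}
If some CSSB has an empty value, then for every $x\in X$ there is a CSSB $\sigma$ with $\sigma(G^0)=\{x\}$.
\end{proposition}

The next two test for empty values by means of one-shot games. For any map $\phi:Z\to X$, continuous or not, the \emph{$\phi$-game} has action sets $Z^i$ and payoffs $z\mapsto U(z,\phi(z))$.

\begin{proposition}\label{prop:empty}
Suppose that $\phi(z)$ is efficient for every $z$ and that the $\phi$-game has no strong Nash equilibrium. Then there is a CSSB $\sigma$ with $\sigma(G^0)=\varnothing$.
\end{proposition}

\begin{proposition}\label{prop:nonempty}
Suppose that $Z$ is finite and that the $\phi$-game has a strong Nash equilibrium for every $\phi:Z\to X$. Then every CSSB is nonempty-valued.
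\end{proposition}

The last result shows that a fixed point of $\Psi$ with enough room must spread out. Its part (b) says that, up to $O(\eps)$, the bounds $v_i\geq m_i$ that lie strictly above the minmax are implied by feasibility and the remaining bounds.

\begin{proposition}\label{prop:spread}
For every regular stage game there is a constant $M>0$ with the following property. For any $\delta$, let $Y=\Psi(Y)\neq\varnothing$ satisfy $\Delta(Y)\ge M\eps$, and put $m=m(Y)$.
\begin{enumerate}
\item If $p\in V$ and $p\ge m+M\eps$, then $p\in U(Y)$.
\item If $p\in V$ and $p_j\ge\uv_j+M\eps$ for every $j$ with $m_j=\uv_j$, then $p\ge m-M\eps$.
\end{enumerate}
\end{proposition}

\subsection{Using the Intermediate Results to Prove Theorem \ref{thm:main}}

Begin with (b). Let $\sigma$ be a nonempty-valued CSSB, and put $Y=\bigcup_G\sigma(G)$. Take $x\in\sigma(G)$. Every deviation from $x$ induces a position $H$ with $\sigma(H)\ne\varnothing$, so by internal stability it is deterred by a member of $\sigma(H)\subseteq Y$. Thus $Y\subseteq\Psi(Y)$, and Proposition~\ref{prop:sg} gives $Y\subseteq\PCEP$. So $\PCEP\ne\varnothing$ and $\sigma^{PC}$ contains $\sigma$. Conversely, if $\PCEP\ne\varnothing$, then $\sigma^{PC}$ is a CSSB by Proposition~\ref{prop:sg} and \eqref{eq:fix}.

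For (a), suppose first that the stage game has a strong Nash equilibrium $a$. Then $a^\infty$ deters every deviation from $a^\infty$, so $a^\infty\in\PCEP$ and (b) applies. Suppose next that it has none. Let $b$ maximize $\sum_iu_i$, and let $\phi$ be constantly equal to the efficient path $b^\infty$. Preferences in the $\phi$-game are those of the stage game, so Proposition~\ref{prop:empty} supplies a CSSB.

For (c), if every CSSB is nonempty-valued, then (a) and (b) show that $\sigma^{PC}$ is the greatest CSSB. Otherwise Proposition~\ref{prop:graft} applies. \qed

\subsection{Using the Intermediate Results to Prove Theorem \ref{thm:class}}

For (a), let $a$ be a common optimum. The path $a^\infty$ is never dominated, so every CSSB contains it at every position. If there is no strong Nash equilibrium, the preceding proof produced a CSSB with an empty value.

For (b), it remains to treat games without a common optimum. For each strictly positive $\lambda\in\mathbb R^N$, choose $a(\lambda)$ maximizing $\lambda\cdot u$. The path $a(\lambda)^\infty$ is efficient. If $u(a(\lambda))$ did not depend on $\lambda$, then letting $\lambda$ approach each unit vector would show that these profiles are common optima. So two of them, $a$ and $b$, have $u(a)\ne u(b)$. By efficiency, there are players $i\ne j$ and $\eta>0$ with
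\[
u_i(a)-u_i(b)\ge\eta,\qquad u_j(b)-u_j(a)\ge\eta.
\]
Choose surjections $\chi_i:Z^i\to\{0,1\}$ and $\chi_j:Z^j\to\{0,1\}$, and define
\[
\phi(z)=\begin{cases}a^\infty&\text{if }\chi_i(z^i)=\chi_j(z^j),\\ b^\infty&\text{otherwise.}\end{cases}
\]
At every $z$, one of $i$ and $j$ faces the continuation she likes less. By switching to any action with the other label, she raises her continuation payoff by at least $\eta$ and lowers her stage payoff by at most $1$. When $\delta\eta>1-\delta$, the $\phi$-game therefore has no Nash equilibrium, and the situation is permissive by Proposition~\ref{prop:empty}.

If the action sets have no isolated points, let $\chi_i$ and $\chi_j$ be indicators of countable dense sets. The complements are dense by Baire's theorem. By continuity of $u$, a player can now switch labels at an arbitrarily small stage loss. The conclusion then holds for every $\delta$.

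For (c), it remains to treat games with a strong Nash equilibrium $a$. Since the game is finite and has no ties, there is $\eta>0$ such that, for every $C$, each $\zeta\in E_C(a)\setminus\{a\}$ lowers the stage payoff of some member of $C$ by at least $\eta$. When $(1-\delta)\eta\ge\delta$, the profile $a$ is a strong Nash equilibrium of every $\phi$-game. Proposition~\ref{prop:nonempty} applies. \qed

\subsection{Using the Intermediate Results to Prove Theorem \ref{thm:rigid}}

By regularity, there are profiles $a[i]$ and a number $g>0$ such that
\begin{equation}\label{eq:reg}
\max_{\zeta\in E_{\{i\}}(a[i])}u_i(\zeta)=\uv_i
\quad\text{and}\quad u_i(a[i])\le\uv_i-g\qquad\text{for all }i.
\end{equation}
If the game has targeted punishments, move the vector that targets $i$ slightly toward $u(a[i])$. This yields $\eta>0$ and vectors $p[i]\in V$ with
\begin{equation}\label{eq:target}
p_i[i]\le\uv_i-\eta\quad\text{and}\quad p_j[i]\ge\uv_j+\eta\quad\text{for }j\ne i.
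\end{equation}
Take $M$ from Proposition~\ref{prop:spread}. Choose $K\ge M+2M/g$, and also $K>M/\eta$ if the game has targeted punishments.

Let $\sigma$ and $Y$ be as in the theorem, and put $m=m(Y)$. By \eqref{eq:fix}, Proposition~\ref{prop:spread} applies to $Y$. Note that $K\eps\le\Delta(Y)\le1$.

The last two inclusions in (a) follow from Proposition~\ref{prop:sg}. For the first, take $p\in V$ with $p\ge\uv+K\eps$, and fix $i$. Let $\theta=2M\eps/g\le1$ and $\hat p=(1-\theta)p+\theta u(a[i])\in V$. Then
\[
\hat p\ge p-\theta\ge\uv+M\eps,\qquad \hat p_i\le p_i-\theta g=p_i-2M\eps.
\]
Proposition~\ref{prop:spread}(b) gives $\hat p_i\ge m_i-M\eps$, so $p_i\ge m_i+M\eps$. This holds for every $i$, and hence $p\in U(Y)$ by Proposition~\ref{prop:spread}(a).

For (b), Proposition~\ref{prop:sg} gives $Y\subseteq\PCEP$ and $m\ge\uv$. Suppose $m_i>\uv_i$ for some $i$. Since $M\eps\le M/K<\eta$, \eqref{eq:target} shows that Proposition~\ref{prop:spread}(b) applies to $p[i]$. It gives
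\[
p_i[i]\ge m_i-M\eps>\uv_i-\eta,
\]
which contradicts \eqref{eq:target}. Hence $m=\uv$.

Because $Y$ is compact, it contains for each $i$ a path $y[i]$ with $U_i(y[i])=\uv_i$. No PCE path is worse for $i$. So a deviation by $C$ that is deterred by some PCE path is also deterred by $y[i]$ for some $i\in C$. Therefore $\PCEP=\Psi(\PCEP)\subseteq\Psi(Y)=Y$, and $\sigma=\sigma^{PC}$. \qed

\begin{proof}[Proof of Corollary \ref{cor:unique}]
A strong Nash equilibrium exists, so $\PCEP\neq\varnothing$ and $\sigma^{PC}$ is a CSSB. It is closed-valued because $\PCEP$ is compact \citep[Proposition 3]{AL-note}.

Let $Y=\Psi(Y)\ne\varnothing$, let $a$ be a strong Nash equilibrium, and let $y\in Y$. First-period deviations from $(a,y)$ are deterred by $y$. Later ones are deterred by members of $Y$ because $y\in\Psi(Y)$. So $(a,y)\in Y$. Taking infima over $y$ gives $m_i(Y)\le\eps u_i(a)+\delta m_i(Y)$, that is, $m_i(Y)\le u_i(a)$. The hypothesis on $v$ now bounds $\Delta(Y)$ below by a positive number that depends on neither $Y$ nor $\delta$. Theorem~\ref{thm:rigid}(b) completes the proof.
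\end{proof}

\begin{example}[The order $1-\delta$ is sharp]\label{ex:sharp}
Consider the game
\[
\begin{array}{c|ccc}
 &0&1&2\\\hline
0&(0,0)&(-10,1)&(1,-10)\\
1&(1,-10)&(-2,0)&(-10,1)\\
2&(-10,-1)&(-1,-10)&(0,-2)
\end{array}
\]
It has $\uv=(-1,-1)$ and is regular with targeted punishments. Let $d_k$ be the profile $(k,k)$, let $\delta\ge1/2$, and put $Y=\{(d_k,d_0^\infty):k=0,1,2\}$. Then $m(Y)=(-2\eps,-2\eps)$ and $\Delta(Y)=2\eps$. A path $x$ is in $\Psi(Y)$ if and only if every deviation $(t,C,\zeta)$ has a member $i\in C$ with
\begin{equation}\label{eq:ex}
u_i(\zeta)-u_i(x_t)\le\frac{\delta}{\eps}\bigl(U_i(x_{\ge t+1})+2\eps\bigr).
\end{equation}
For $x\in Y$ the right side is $2\delta\ge1$. On the diagonal, a unilateral deviation gains at most $1$. A joint deviation gains at most $1$ for a player whose payoff is $0$, and there is always such a player. So $Y\subseteq\Psi(Y)$.

Conversely, let $x\in\Psi(Y)$. Null deviations give $U_i(x_{\ge t+1})\ge-2\eps$ for both players. Since $u_1+u_2\le0$, these payoffs are at most $2\eps$, so the right side of \eqref{eq:ex} is less than $4$. Off the diagonal, some player can gain at least $9$ alone. Hence $x$ stays on the diagonal. There each player can gain $1$ alone, so $U_i(x_{\ge t+1})>-2\eps$. As diagonal payoffs are nonpositive, this forces $x_{t+1}=d_0$ for all $t\ge1$. So $x\in Y$.

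Thus $Y$ defines a closed-valued nondiscriminating CSSB with three paths and $\Delta(Y)=2(1-\delta)$. For any fixed $K$, conclusion (a) of Theorem~\ref{thm:rigid} fails for $Y$ when $\delta$ is near $1$. So does (b). Indeed, when no two players have equivalent utilities, each $v\in V$ strictly above $\uv$ is a PCE payoff for all large $\delta$ \citep[Theorem 1]{AL-main}, and this applies here to $v=(-1/2,0)$.
\end{example}

\begin{remark}
The proofs of Theorems~\ref{thm:main}--\ref{thm:rigid} apply unchanged if only single players may deviate. Strong Nash equilibrium then becomes Nash equilibrium, and by the one-shot deviation principle $\PCEP$ becomes the set of subgame perfect paths. The results therefore also strengthen Theorem 6.2 of \citet{G89}.
\end{remark}

\section{Proof of Intermediate Results}\label{sec:inter}

\subsection{Proof of Proposition \ref{prop:sg}}

Let $x\in Y\subseteq\Psi(Y)$. Define a plan that starts with $x$ and follows its current path until someone blocks. After a block by one coalition, it starts a path in $Y$ that deters that deviation. After any other departure, it restarts $x$. The current path is always a tail of a member of $Y$, so the plan is well defined and is a PCE. Hence $x\in\PCEP$.

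Every continuation of a PCE is a PCE, so $\PCEP\subseteq\Psi(\PCEP)$. By monotonicity, $\Psi(\PCEP)\subseteq\Psi(\Psi(\PCEP))$. The first paragraph then gives $\Psi(\PCEP)\subseteq\PCEP$.

Finally, let $x\in\PCEP$ and $m=m(\PCEP)$. Player $i$'s best reply to $x_1$ is deterred by a PCE path, so $U_i(x)\ge\eps\uv_i+\delta m_i$. Taking the infimum over $x$ gives $m_i\ge\uv_i$. \qed

\subsection{Proof of Proposition \ref{prop:graft}}

The following lemma isolates a path by surrounding it with empty values.

\begin{lemma}\label{lem:isolate}
Let $\sigma$ be an SB, $G\in\Gamma$, and $x\in X$. Suppose that $\sigma(G,x_{<t})=\{x_{\ge t}\}$ for all $t\ge1$. Suppose also that every position $H=(G,x_{<t},z)$ with $z\ne x_t$ has $\sigma(H)=\varnothing$ and $\CDOM(\sigma,H)=X$. Then $\CDOM(\sigma,G)=X\setminus\{x\}$.
\end{lemma}

\begin{proof}
A null deviation from $x$ in period $t$ is deterred by $x_{\ge t+1}$, which belongs to the value of $\sigma$ at the induced position. Every other deviation induces a position with an empty value. So $x$ is undominated at $G$.

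Let $y\ne x$, and let $t$ be the first period with $y_t\neq x_t$. By hypothesis, some deviation makes $y_{\ge t+1}$ dominated at $(G,x_{<t},y_t)$. The same deviation, dated $t$ periods later, makes $y$ dominated at $G$.
\end{proof}

Now let $\sigma'$ be a CSSB with $\sigma'(H^*)=\varnothing$, and fix $x\in X$. Each position either equals $x_{<t}$ for some $t$, or can be written uniquely as $(x_{<t},z,H)$ with $z\ne x_t$ and $H\in\Gamma$. Define
\[
\sigma(x_{<t})=\{x_{\ge t}\},\qquad \sigma(x_{<t},z,H)=\sigma'(H^*,H).
\]
At positions of the second form, $\sigma$ inherits \eqref{eq:cssb} from $\sigma'$. In particular, at $(x_{<t},z)$ its value is empty and every path is dominated. Lemma~\ref{lem:isolate} then gives \eqref{eq:cssb} at positions of the first form. \qed

\subsection{Proof of Proposition \ref{prop:empty}}

Define $\sigma$ by recursion on the length of positions, starting from $\sigma(G^0)=\varnothing$.
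\begin{itemize}
\item If $\sigma(G)=\varnothing$, set $\sigma(G,z)=\{\phi(z)\}$ for all $z$.
\item If $\sigma(G)=\{x\}$, set $\sigma(G,x_1)=\{x_{\ge2}\}$, and $\sigma(G,z)=\varnothing$ for $z\ne x_1$.
\end{itemize}
A path may pass through infinitely many empty values, so stability cannot be checked by backward induction. Efficiency takes its place.

Let $\sigma(G)=\varnothing$, and suppose that $y$ is undominated at $G$. Each player's null deviation in period $1$ must be deterred by $\phi(y_1)$, so $U(y_{\ge2})\ge U(\phi(y_1))$. Since $\phi(y_1)$ is efficient, equality holds. Hence $U(y)=U(y_1,\phi(y_1))$. As $y_1$ is not a strong Nash equilibrium of the $\phi$-game, there are $C$ and $\zeta\in E_C(y_1)$ with
\[
U_i(\zeta,\phi(\zeta))>U_i(y)\quad\text{for all }i\in C.
\]
Because $\sigma(G,\zeta)=\{\phi(\zeta)\}$, the path $y$ is dominated, a contradiction.

So \eqref{eq:cssb} holds wherever $\sigma$ is empty. By Lemma~\ref{lem:isolate}, it holds at all other positions too. \qed

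\subsection{Proof of Proposition \ref{prop:nonempty}}

Let $\sigma$ be a CSSB, and let $\Gamma_0$ be the set of positions where it is empty. For each $G\notin\Gamma_0$, fix $y[G]\in\sigma(G)$. For each $T\geq 1$, define $\pi^T:\Gamma\to X$ as follows. Off $\Gamma_0$, put $\pi^T(G)=y[G]$. At positions in $\Gamma_0$ of length at least $T$, choose any path. At shorter positions in $\Gamma_0$, work backward, taking $\phi=\pi^T(G,\cdot)$ and setting $\pi^T(G)=(z,\phi(z))$ for a strong Nash equilibrium $z$ of the $\phi$-game.

Since $\Gamma$ is countable and $X$ is compact and metrizable, a subsequence of $(\pi^T)$ converges pointwise to some $\pi$. Along it, the first profile of $\pi^T(G)$ is eventually constant for each $G$, because $Z$ is finite. A profitable deviation in a limit game would also be profitable for large $T$. So $\pi$ has two properties:
\begin{enumerate}[label=(\roman*)]
\item if $G\notin\Gamma_0$, then $\pi(G)\in\sigma(G)$;
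\item if $G\in\Gamma_0$, then $\pi(G)=(z,\pi(G,z))$ for a strong Nash equilibrium $z$ of the $\pi(G,\cdot)$-game.
\end{enumerate}

Suppose $G\in\Gamma_0$. Put $x=\pi(G)$ and $G_t=(G,x_{<t})$. Let $s$ be the first $t$ with $G_t\notin\Gamma_0$, and let $s=\infty$ if there is none. By (ii), $\pi(G_t)=x_{\ge t}$ for all finite $t\le s$.

Consider a deviation $(t,C,\zeta)$ from $x$ with $\sigma(G_t,\zeta)\neq\varnothing$. If $t<s$, then $\pi(G_t,\zeta)$ deters it by (ii) and lies in $\sigma(G_t,\zeta)$ by (i). If $t\ge s$, then $x_{\ge s}\in\sigma(G_s)$ by (i), and internal stability at $G_s$ provides a deterring path in $\sigma(G_t,\zeta)$. So $x$ is undominated at $G$. External stability gives $x\in\sigma(G)$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:spread}}

Put $k=|N|+1$. The first lemma is a quantitative form of the construction of \citet{Sorin} and \citet{FM91}.

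\begin{lemma}\label{lem:flat}
If $k\eps\le1$, then for every $v\in V$ there is a path $x$ with $U(x)=v$ and $\|U(x_{\ge t})-v\|\le k^2\eps$ for all $t$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $v=\sum_{l=1}^k\alpha_lu(z[l])$ for some profiles $z[l]$ and a probability vector $\alpha$. Define probability vectors $q^t$ recursively, with $q^1=\alpha$. Given $q^t$, the set $A=\{l:q^t_l\ge\eps\}$ is nonempty, and
\[
\sum_{l\in A}(q^t_l-\alpha_l)=-\sum_{l\notin A}(q^t_l-\alpha_l)\ge-(k-1)\eps.
\]
So some $l\in A$ has $q^t_l\ge\alpha_l-(k-1)\eps$. Set $x_t=z[l]$ and $q^{t+1}=(q^t-\eps e_l)/\delta$, where $e_l$ is the $l$th unit vector.

The chosen coordinate falls by at most $\eps$, and the others do not fall. By induction, $q^t\ge\alpha-k\eps$ for all $t$. The bounded sequence $w^t=\sum_lq^t_lu(z[l])$ satisfies $w^t=\eps u(x_t)+\delta w^{t+1}$, so $w^t=U(x_{\ge t})$. Finally, $w^1=v$ and $\|w^t-v\|\le\sum_l\max\{\alpha_l-q^t_l,0\}\le k^2\eps$.
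\end{proof}

Take $a[i]$ and $g$ as in \eqref{eq:reg}. Choose $o\in V$ and $\beta>0$ so that the closed ball of radius $\beta$ around $o$ lies in $V$. Define constants that depend only on the stage game:
\[
c=k^2+2,\qquad L=\lceil(c+1)/g\rceil,\qquad \rho=c+L+4,\qquad M=\rho(1+1/\beta)+1.
\]
Let $Y$ and $m$ be as in the proposition, and put $r=\rho\eps$. Since $M\eps\le\Delta(Y)\le1$, we have $k\eps\le c\eps\le1$, $\delta\ge1/2$, and $r\le\beta$. By Proposition~\ref{prop:sg}, $m\ge\uv$.

By the definition of $m$, a deviation $(t,C,\zeta)$ from a path $x$ is deterred by a member of $Y$ whenever
\begin{equation}\label{eq:deter}
U_i(x_{\ge t})>\eps u_i(\zeta)+\delta m_i\quad\text{for some }i\in C.
\end{equation}
The right side is at most $m_i+\eps$. If $p\in V$ and $p\ge m+c\eps$, Lemma~\ref{lem:flat} gives a path with payoff $p$ whose continuation payoffs are all at least $m+2\eps$. That path lies in $\Psi(Y)=Y$. Hence
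\begin{equation}\label{eq:inside}
\{p\in V:p\ge m+c\eps\}\subseteq U(Y),
\end{equation}
which proves part (a).

For part (b), let $V_r$ be the convex set of points whose closed ball of radius $r$ lies in $V$. The next lemma is the key step: only a bound that equals the minmax can be approached from within $V_r$.

\begin{lemma}\label{lem:wall}
If $w\in V_r$, $w\ge m+r$, and $w_j=m_j+r$, then $m_j=\uv_j$.
\end{lemma}

\begin{proof}
Suppose $m_j>\uv_j$. I construct a path in $Y$ that gives $j$ less than $m_j$. Write $a=a[j]$. Choose $s_0$ with
\[
\eps\uv_j+\delta m_j<s_0<m_j,
\]
and define $s_1,s_2,\dots$ by $s_l=\eps u_j(a)+\delta s_{l+1}$. Equivalently,
\[
s_{l+1}-s_l=\frac{\eps}{\delta}\bigl(s_l-u_j(a)\bigr).
\]
Since $s_0>\uv_j\ge u_j(a)+g$, each step raises $s_l$ by at least $g\eps$. Let $T$ be the first index with $s_T\ge m_j+c\eps$. As $m_j-\eps<s_0<m_j$, we have $1\le T\le L$. Also $s_{T-1}-u_j(a)\le1+c\eps\le2$, so the last step is at most $4\eps$. Therefore
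\[
m_j+c\eps\le s_T\le m_j+(c+4)\eps\le w_j.
\]

Let $w'$ be $w$ with its $j$th coordinate replaced by $s_T$. Then $\|w'-w\|\le r$, so $w'\in V$. Moreover $w'\ge m+c\eps$. By \eqref{eq:inside}, $w'=U(y)$ for some $y\in Y$. Let $x$ play $a$ for $T$ periods and then follow $y$.

Deviations from $x$ after period $T$ are deterred by members of $Y$, because $y\in\Psi(Y)$. Consider a deviation $(t,C,\zeta)$ with $t\le T$. If $C$ contains some $i\ne j$, then
\[
U_i(x_{\ge t})\ge w_i-(1-\delta^T)\ge m_i+r-L\eps>m_i+\eps,
\]
so \eqref{eq:deter} holds. If $C=\{j\}$, then $u_j(\zeta)\le\uv_j$ and
\[
U_j(x_{\ge t})=s_{t-1}\ge s_0>\eps\uv_j+\delta m_j,
\]
so \eqref{eq:deter} holds again. Thus $x\in\Psi(Y)=Y$. But $U_j(x)=s_0<m_j$, a contradiction.
\end{proof}

Let $p$ be as in part (b). Since $\Delta(Y)\ge M\eps$, there is $v\in V$ with $v\ge m+M\eps$. Put
\[
\theta=r/\beta\le1,\qquad v'=(1-\theta)v+\theta o,\qquad p'=(1-\theta)p+\theta o.
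\]
The points $v'$ and $p'$ lie in $V_r$ and are within $\theta$ of $v$ and $p$, respectively. Because $M\eps>r+\theta$,
\begin{equation}\label{eq:ends}
v'_i>m_i+r\ \text{ for all }i,\qquad p'_j>m_j+r\ \text{ whenever }m_j=\uv_j.
\end{equation}

Suppose $\min_i(p'_i-m_i)\le r$. By continuity, some $w$ on the segment from $v'$ to $p'$ has $\min_i(w_i-m_i)=r$. Let $j$ attain this minimum. Since $w\in V_r$, Lemma~\ref{lem:wall} gives $m_j=\uv_j$. By \eqref{eq:ends}, both endpoints of the segment then have $j$th coordinate above $m_j+r$, contradicting $w_j=m_j+r$.

Hence $p'\ge m+r$, and so $p\ge m+r-\theta\ge m-M\eps$. \qed

\end{document}
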